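# A Structural Dichotomy for Model Minimization in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact minimization of a factored Markov decision process (FMDP) merges all equivalent states, including those that agree only by numerical coincidence. We determine which dependency structures make state equivalence tractable, for FMDPs with independent effects and a reward that is a sum of tabulated terms. From the reward scopes and transition networks we build a *closure graph*, whose treewidth on the state-dependent components we call the *width* $w$. The coarsest partition always consists of the level sets of a linear space of features defined on cliques of this graph. This yields a randomized equivalence test running in time polynomial in the model size and $D^{w+1}$, where $D$ bounds the domain sizes. Conversely, let domains and the number of actions be unrestricted, and assume the randomized Exponential Time Hypothesis. Then every fixed structure of large width requires an exponent $\Omega(w/\log w)$, so a class of structures admits a randomized polynomial-time test exactly when its width is bounded. For single networks in which every fluent is its own parent, unbounded width excludes deterministic polynomial time without any hypothesis.

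## 1 Introduction

An FMDP describes exponentially many states by a few local tables (Boutilier, Dearden and Goldszmidt 1995). Model minimization tries to recover a small equivalent process by merging bisimilar states (Dean and Givan 1997; Givan, Dean and Greig 2003). Its usefulness depends on whether the merging can be worked out from the tables, without visiting the states.

Guo and Leong (2010) asked how the resulting partition depends on the input. They gave a closed form for the *structural* partition, which ignores the numerical parameters. For the true coarsest partition they obtained a product with one factor per action, but no formula for the factors. Their algorithm takes time at least proportional to the number of blocks, which can be exponential. Goldsmith and Sloan (2000) had shown that even checking a proposed partition is hard for counting classes. These results do not say which models have a coarsest partition that can be described and used efficiently.

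We answer this question for state equivalence at the level of dependency structure. Working backwards from the reward, we tie together the parents of every connected group of fluents. The treewidth of the resulting graph governs the problem:

- The coarsest partition, and each of Guo and Leong's factors, is the level-set partition of a space of sums over cliques of this graph (Theorem 2).
- Bounded width gives a randomized polynomial-time equivalence test for all values of the parameters (Theorem 3).
- With unrestricted domains and action sets, *every* structure of width $w\ge1$ can encode constraint satisfaction on a graph of treewidth $w$ (Theorem 4). Under the randomized Exponential Time Hypothesis, no other class of structures is therefore tractable.
- If unboundedly many fluents in one component are their own parents, the problem is provably outside P (Theorem 5).

## 2 Preliminaries

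We use multi-valued fluents and local reward terms, as in (Guestrin et al. 2003). We write $s_C$ for the restriction of a state $s$ to a set $C$ of fluents.

**Definition** An FMDP $M$ consists of:

1. A set $X$ of $n$ fluents, each with an explicitly listed domain of at most $D$ values, where $D\ge2$. A state assigns a value to each fluent.
2. An explicitly listed set $A$ of actions.
3. For each action $a$ and fluent $x$, a parent set $pa_a(x)\subseteq X$, which may contain $x$, and a table of rational probabilities for the next value of $x$ given its parents. Next values are independent given the state and the action.
4. A reward $R(s)=\sum_iR_i(s_{S_i})$, where each $R_i$ is a table on a nonempty *reward scope* $S_i$. After scaling, its entries are integers.

The bit length of this description is $\|M\|$.

**Definition** A *structure* $G$ consists of a set $X$ of fluents, a family of reward scopes, and a nonempty finite family of *networks* $\tau:X\to2^X$. We put $\tau(K)=\bigcup_{x\in K}\tau(x)$.

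A model on $X$ *conforms* to $G$ if each of its reward scopes lies within a scope of $G$, and each action $a$ has a network $\tau$ with $pa_a(x)\subseteq\tau(x)$ for all $x$. The domains, the number of actions and the table entries are unrestricted.

**Definition** Let $G_0$ be the graph that joins any two fluents in a common reward scope. Obtain $G_{i+1}$ from $G_i$ by joining any two fluents in $\tau(K)$, for every network $\tau$ and every connected component $K$ of $G_i$. The two fluents may be equal, which gives a loop. The vertices of $G_i$ are the fluents that carry a loop.

The limit $G^*$ is the *closure graph*. The *level* of an edge or loop is the first $i$ at which it appears.

**Definition** A component $K$ of $G^*$ is *live* if $\tau(K)\ne\emptyset$ for some $\tau$. The *width* $w(G)$ is the largest treewidth of a live component, with loops ignored. It is $0$ if no component is live.

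Each model has its own structure, given by its reward scopes and the networks $pa_a$. Its width is at most that of any structure to which it conforms, since the closure is monotone. The vertices of its closure graph are the fluents kept by Guo and Leong's *reduce* operator.

For example, let a weather fluent $h$ be the only parent of itself and of sites $x_1,\dots,x_m$. Let link $y_i$ have parents $x_i$ and $x_{i+1}$, and let each link have its own reward term. The closure graph consists of the path $x_1\cdots x_m$ and isolated looped vertices, so the width is 1. If each site is also its own parent, the sites and $h$ form a clique, and the width is $m$. Both networks are connected and have at most two parents per fluent.

More generally, suppose there is one network and every fluent is its own parent. Then each component $K$ satisfies $\tau(K)=K$ and is a clique, so $w+1$ is the size of the largest component.

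## 3 The Minimization Problem and Earlier Results

**Definition** A partition of the states is *stable* if any two states in one block have the same reward and, under each action, the same probability of entering each block. The coarsest stable partition is $P_C$. We write $s\sim t$ if $s$ and $t$ share a block of $P_C$. Two states *agree under* $a$ if they have the same probability of entering each block of $P_C$ under $a$.

Let $p_0$ group the states by reward. Let $p_{k+1}$ group them by reward and by their probabilities of entering the blocks of $p_k$. These are the iterates of Guo and Leong's Algorithm 4. They converge to $P_C$, and

$$s\sim t\iff R(s)=R(t)\text{ and }s,t\text{ agree under every action} \tag{1}$$

(Givan, Dean and Greig 2003).

For a class $\mathcal G$ of structures, $\mathrm{EQ}(\mathcal G)$ is the following problem: given $G\in\mathcal G$, a conforming model and two states, decide whether $s\sim t$. Membership in $\mathcal G$ is a promise. The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{\delta m})$.

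**Theorem 1** *Let $\mathcal G$ be any class of structures.*

1. *If $\mathcal G$ has bounded width, then $\mathrm{EQ}(\mathcal G)$ is in coRP.*
2. *Assume rETH. There are constants $\varepsilon,w_0>0$ such that, for every structure $G$ of width $w\ge w_0$, no bounded-error algorithm decides $\mathrm{EQ}(\{G\})$ in time $O(\|M\|^{\varepsilon w/\log w})$. Hence, if $\mathcal G$ has unbounded width, $\mathrm{EQ}(\mathcal G)$ is not in BPP.*
3. *Suppose each structure in $\mathcal G$ has one network, in which every fluent is its own parent. If $\mathcal G$ has unbounded width, then $\mathrm{EQ}(\mathcal G)$ is not in P.*

Part 1 is proved in Section 5, and parts 2 and 3 in Section 6.

The closest precedents for this classification concern other problems. Grohe (2007) and Marx (2010) showed that treewidth governs binary constraint satisfaction. Chen and Giménez (2010) showed, under a parameterized complexity assumption, that classical planning is tractable exactly for causal graphs with bounded components; see also (Bäckström and Jonsson 2013).

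For nonprobabilistic processes, bisimilarity is polynomial for interleaved components that do not communicate (Groote and Moller 1992), and EXPTIME-hard for synchronized components (Sawa and Jančar 2009). For reaction networks, Cardelli et al. (2021) compute the best stochastic lumping among those induced by partitions of the species. Ovchinnikov et al. (2021) compute the best linear lumping of a polynomial differential equation. Here the partition is optimal among all stable partitions, and its linearity is a conclusion.

## 4 Analytic Characterization of the Coarsest Partition

Fix a model $M$ and the closure graph of its own structure.

**Definition** A *scope* is a reward scope or a nonempty set $pa_a(K)$, where $K$ is a component. Each scope is a clique, so it lies in one component. A *cell* is a pair $(C,v)$ of a scope and an assignment to it. Let $L$ be the set of cells and $N=|L|$.

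The vector $\chi_s\in\{0,1\}^L$ indicates the cells $(C,s_C)$. A *feature* is a vector $f\in\mathbb Q^L$, with value $f(s)=\langle f,\chi_s\rangle$. For a space $V$ of features, $[V]$ is the partition that groups $s$ with $t$ when $\chi_s-\chi_t\perp V$.

The reward is the feature $r$ given by $r(C,v)=\sum_{i:S_i=C}R_i(v)$.

Fix an action $a$ and a cell $u=(C,v)$. Given $s_C=v$, draw the next values of all components $K$ with $pa_a(K)=C$. Let $Z_{a,u}\in\{0,1\}^L$ indicate the resulting cells in these components. Define $Z_{a,\emptyset}$ in the same way from the components with $pa_a(K)=\emptyset$. The successor $s'$ of $s$ then satisfies

$$\chi_{s'}=Z_{a,\emptyset}+\sum_{u:\chi_s(u)=1}Z_{a,u},\tag{2}$$

with independent summands.

**Definition** For an integer feature $f$, put

$$g^f_{a,u}(z)=\mathbb E\,z^{\langle f,Z_{a,u}\rangle},\qquad (E_af)(u)=\mathbb E\langle f,Z_{a,u}\rangle .$$

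For a nonzero complex number $\alpha$, the *multiplicity vector* $m^f_{a,\alpha}$ has as its $u$-th entry the order of vanishing of the Laurent polynomial $g^f_{a,u}$ at $\alpha$. Let $W_a(f)$ be the rational span of $E_af$ and all these multiplicity vectors.

The linear map $E_a$ is a back-projection, as used for factored value functions (Koller and Parr 1999). The multiplicity vectors capture what expectations miss.

**Theorem 2** *For any FMDP, define*

$$V_0=\mathbb Qr,\qquad V_{k+1}=V_0+\sum_{a\in A}\ \sum_{f\in V_k\cap\mathbb Z^L}W_a(f).$$

*Then $p_k=[V_k]$ for all $k$, and the chain is constant from $V^*=V_N$ on. In particular, $P_C=[V^*]$.*

*The space $V^*$ is spanned by vectors $E_{a_j}\cdots E_{a_1}y$ with $j\ge0$, where $y$ is either $r$ or a multiplicity vector. The entries of a multiplicity vector are nonnegative integers less than $D^n$.*

The proof rests on two lemmas.

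**Lemma 1** *For $f,c\in\mathbb Z^L$, we have $\prod_u(g^f_{a,u})^{c_u}=1$ if and only if $c\perp W_a(f)$.*

**Proof** The product has no nonzero root or pole exactly when $c$ is orthogonal to every multiplicity vector. In that case it equals $\gamma z^k$ for some $\gamma$ and $k$. Every $g^f_{a,u}$ has value 1 at $z=1$, so $\gamma=1$. Differentiating at $z=1$ gives $k=\langle c,E_af\rangle$. ∎

**Lemma 2** *Every entry of $m^f_{a,\alpha}$ is less than $D^n$, however large $f$ is.*

**Proof** The polynomial $g^f_{a,u}=\sum_{i=1}^t\gamma_iz^{e_i}$ has $t\le D^n$ nonzero terms. We use the argument of Hajós (1953). If it vanished to order $t$ at $\alpha\ne0$, applying $(z\,d/dz)^j$ would give $\sum_ie_i^j\gamma_i\alpha^{e_i}=0$ for $0\le j<t$. This contradicts the invertibility of the Vandermonde matrix. ∎

**Proof of Theorem 2** Clearly $p_0=[V_0]$. Suppose $p_k=[V_k]$, and let $\phi_1,\dots,\phi_d$ be an integer basis of $V_k$. Let $s'$ and $t'$ be the successors of $s$ and $t$ under $a$.

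The states $s$ and $t$ have equal probabilities of entering the blocks of $p_k$ exactly when $(\phi_j(s'))_j$ and $(\phi_j(t'))_j$ have the same law. This holds exactly when $f(s')$ and $f(t')$ have the same law for every integer $f\in V_k$. Indeed, for large $B$ the single feature $\sum_jB^j\phi_j$ determines all the $\phi_j$.

By (2), the generating functions of $f(s')$ and $f(t')$ are products. After their common factors are cancelled, their equality reads $\prod_u(g^f_{a,u})^{c_u}=1$ with $c=\chi_s-\chi_t$. By Lemma 1 this means $c\perp W_a(f)$. Thus $p_{k+1}=[V_{k+1}]$.

The chain increases, and it stays constant once two consecutive terms coincide. It is therefore constant from index $N$ on. The spanning set follows from the recursion and the linearity of $E_a$. The bound on its entries is Lemma 2. ∎

The same argument identifies the factors in Guo and Leong's product $P_C=p_0*\prod_aP_a$, where $*$ denotes common refinement. We may take

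$$P_a=\Big[\sum_{f\in V^*\cap\mathbb Z^L}W_a(f)\Big].$$

As an example, take two fluents with values $\mathsf A,\mathsf B,1,\dots,8$. The numbers are absorbing and pay their face value, while the letters pay nothing. From $\mathsf A$, each fluent rolls an ordinary die. From $\mathsf B$, they roll the Sicherman dice $(1,2,2,3,3,4)$ and $(1,3,4,5,6,8)$.

On the four cells $\mathsf A_1,\mathsf B_1,\mathsf A_2,\mathsf B_2$, the multiplicity vectors of $r$ are $(1,1,1,1)$ and $(1,0,1,2)$, and the expectations are $(7,5,7,9)/2$. Later rounds add nothing. All three vectors are orthogonal to $(1,-1,1,-1)$, so $(\mathsf A,\mathsf A)\sim(\mathsf B,\mathsf B)$. Minimizing each fluent separately does not find this equivalence.

## 5 A Minimization Algorithm for Bounded Width

Call a computation *efficient* if it takes time polynomial in $\|M\|$ and $D^{w+1}$, where $w$ is the width of $M$.

**Theorem 3** *An efficient randomized algorithm decides whether $s\sim t$. It always accepts equivalent states, and it rejects inequivalent states with probability at least $2/3$.*

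*If all components are live, it computes a basis of $V^*$ with probability at least $2/3$. From that basis, the explicit minimum MDP can be built in time polynomial in $\|M\|$, $D^{w+1}$ and $|P_C|$.*

We first discard cells that the test does not need. Each $Z_{a,u}$ is supported on live components, so $W_a(f)$ depends only on the entries of $f$ there. In the other components, keep only the cells of $s$ and $t$.

Restriction to the retained cells maps $V_k$ onto the space given by the same recursion on those cells. This follows by induction on $k$. Integrality causes no difficulty, because multiplying $f$ by a positive integer leaves $W_a(f)$ unchanged. The vector $\chi_s-\chi_t$ is supported on the retained cells.

From now on, $L$ and $N$ refer to the retained cells. A scope in a live component has at most $w+1$ fluents, so $N\le\mathrm{poly}(\|M\|)D^{w+1}$.

Tree decompositions of width $O(w+1)$ for the live components can be found efficiently (Robertson and Seymour 1995). Once the parents of a component are fixed, its next values are independent, and $f$ is a sum over its cliques. Variable elimination therefore evaluates $E_af$ and $g^f_{a,u}$.

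Two difficulties remain. The polynomials $g^f_{a,u}$ can have exponential degree and exponentially many terms. Also, the recursion ranges over infinitely many $f$. The next two lemmas deal with these in turn. Let $\Delta$ be the product of the denominators in the transition tables, and put $\eta=N!\,D^{nN}$.

**Lemma 3** *Given $a$, an integer feature $f$ and $\delta>0$, one can compute at most $N$ integer vectors with entries at most $\eta$ in absolute value. They always lie in the span $U$ of the vectors $m^f_{a,\alpha}$, and they span $U$ with probability at least $1-\delta$. The time is polynomial in $\|M\|$, $D^{w+1}$, the bit length of $f$ and $\log(1/\delta)$.*

**Proof** Find the least exponent $e_u$ of $g^f_{a,u}$ by variable elimination in the $(\min,+)$ semiring. Put

$$F_u=\Delta^nz^{-e_u}g^f_{a,u},\qquad H_u=F_u'\prod_{u'\ne u}F_{u'}.$$

These are integer polynomials, and $F_u(0)\ne0$. Taking logarithmic derivatives gives

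$$H(z)=\Big(\prod_uF_u(z)\Big)\sum_{\alpha\ne0}\frac{m^f_{a,\alpha}}{z-\alpha}.$$

So $\langle c,H\rangle$ is the zero polynomial exactly when $c\perp U$. It follows that $H(z)\in U$ for every integer $z$, and that the family $(H_u)_u$ has rank $\rho=\dim U$.

Let $b=N\|f\|_\infty+1$. Each $H_u$ has degree at most $2bN$, and the absolute values of its coefficients sum to at most $2b\Delta^{nN}$. For linearly independent $H_{u_1},\dots,H_{u_\rho}$, the determinant $\det(H_{u_j}(z_i))_{i,j\le\rho}$ is a nonzero integer polynomial. Its degree is at most $2bN^2$, and its coefficients are bounded by $\Gamma=N!\,(2b\Delta^{nN})^N$.

Take a power of two $\Omega\ge4bN^2/\delta$ and a prime $q>\max(\Gamma,\Omega,2N\eta^2)$, both of polynomial bit length. Sampling and primality testing find $q$ with probability at least $1-\delta/2$. On failure, return no vectors.

Draw $z_1,\dots,z_N$ uniformly from $\{1,\dots,\Omega\}$ and form the matrix with rows $H(z_i)$ modulo $q$. To evaluate $F_u$ and $F'_u$, run variable elimination over $\mathbb F_q[\epsilon]/(\epsilon^2)$ at $z_i+\epsilon$, using repeated squaring. By the Schwartz–Zippel lemma, the matrix has rank at least $\rho$ with probability at least $1-\delta/2$.

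Consider a matrix whose rows are multiplicity vectors forming a basis of $U$. By Lemma 2, its minors are bounded by $\eta$. The entries of its reduced row echelon form $Y$ are ratios of these minors, with a common denominator smaller than $q$. Each $H(z_i)$ is an integer combination of the rows of $Y$, with its pivot entries as coefficients. So when the sampled matrix has rank at least $\rho$, its reduced echelon form is $Y$ modulo $q$.

Since $q>2\eta^2$, rational reconstruction recovers $Y$. Clearing denominators in each row gives integer vectors with entries bounded by $\eta$. Discard any row for which reconstruction fails or this bound is violated.

Finally, a returned vector $y$ lies in $U$ even after an unlucky draw. By Cramer's rule, $U^\perp$ has an integer basis with entries bounded by $\eta$. For each $c$ in that basis, $\langle c,y\rangle\equiv0\pmod q$ and $|\langle c,y\rangle|\le N\eta^2<q$. Hence $\langle c,y\rangle=0$. ∎

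**Lemma 4** *Let $V$ have an integer basis $\phi_1,\dots,\phi_d$ with entries at most $\Phi\ge1$ in absolute value. Put*

$$B=2N^2N!\,\Phi^{N+1}+1,\qquad f=\sum_jB^j\phi_j .$$

*If $W_a(f)\subseteq V$, then $W_a(h)\subseteq V$ for every integer $h\in V$.*

**Proof** The space $V^\perp$ has a basis of integer vectors $c$ with $\|c\|_1\le N\cdot N!\,\Phi^N$. Fix such a $c$. Let $Z^+$ be a sum of independent vectors, with $\max(c_u,0)$ copies of $Z_{a,u}$ for each $u$. Define $Z^-$ in the same way from $-c$.

By Lemma 1, $\langle f,Z^+\rangle$ and $\langle f,Z^-\rangle$ have the same law. Each $|\langle\phi_j,Z^\pm\rangle|$ is less than $B/2$, so the base-$B$ digits are determined. The two vectors $(\langle\phi_j,Z^\pm\rangle)_j$ therefore have the same law. So do $\langle h,Z^+\rangle$ and $\langle h,Z^-\rangle$, and Lemma 1 gives $c\perp W_a(h)$. ∎

Algorithm 1 grows a subspace until it is closed, as in equivalence testing for probabilistic automata (Tzeng 1992). We may assume $r\ne0$, since otherwise $V^*=0$.

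**Algorithm 1** Feature closure

```
list ← (r)
repeat
    f ← the feature of Lemma 4 for the current list
    for all actions a do
        candidates ← the vectors Δ^n E_a φ, for φ in the list,
                     and the output of Lemma 3 on (a, f)
        append each candidate that enlarges the span of the list
    end for
until a whole round appends nothing
```

**Proof of Theorem 3** The list never exceeds $N$ vectors, so there are at most $N$ rounds. Each listed vector comes from $r$, or from a vector bounded by $\eta$, through at most $N$ maps $\Delta^nE_a$. These maps are integral and multiply the maximum norm by at most $N\Delta^n$. All listed vectors, and hence all features $f$, have polynomial bit length. The algorithm is therefore efficient.

The span $V$ of the list is always contained in $V^*$. Take $\delta=1/(3N|A|)$, so that all calls to Lemma 3 succeed with probability at least $2/3$. In that event the last round shows $W_a(f)\subseteq V$ for all $a$. Lemma 4 and induction then give $V_k\subseteq V$ for all $k$, so $V=V^*$. We accept when $\chi_s-\chi_t\perp V$. Theorem 2 gives the stated error guarantee.

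If all components are live, no cell was discarded, and the blocks of $P_C$ are the level sets of the final feature $f$. Run variable elimination on sets of partial sums of $f$, keeping one witnessing assignment for each sum. This lists the values of $f$, with a representative state for each.

Every intermediate set has at most $|P_C|$ elements. Indeed, the terms not yet included do not involve the eliminated fluents, so fixing all other fluents translates the set into the range of $f$. For each representative and each action, the same elimination with probabilities attached computes the law of $f(s')$. These laws are the transition probabilities of the minimum MDP. ∎

Since $D\le\max(2,\|M\|)$, this proves part 1 of Theorem 1.

## 6 Lower Bounds for Every Structure

We now show that every edge of $G^*$, whatever its level, can be made to reveal the parity of two bits and nothing else about them. Intermediate fluents mask the bits with fair coins, as in Chaum's (1988) dining cryptographers protocol.

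**Definition** A *layer* gives each fluent a nonempty set of values, tagged with the name of the layer. Its states are those whose values all carry that tag. In a layered model, the domain of a fluent is the disjoint union of its sets of values.

Each action has a *source* layer and a *target* layer, and always leads into its target. A fluent that reads a parent value without the source tag moves to a fixed value of the target.

Thus two states in a common layer have identical successor distributions under every action with a different source. When we describe a layer, any fluent that we do not mention has a single value in it and reads no parent when entering it.

**Definition** A *probe* of a layer, on an edge or loop $\{x,y\}$ of $G^*$, is a function

$$\psi(s)=\alpha(s_x)\oplus\beta(s_y),$$

where $\alpha$ and $\beta$ take values in $\{0,1,\bot\}$. The result is $\bot$ if either argument is $\bot$.

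**Lemma 5** *Suppose we are given a structure $G$, some layers, a list of probes for each layer, and some actions between the layers. Suppose these actions conform to $G$ and read at most one parent per fluent.*

*In polynomial time we can add layers, actions and reward terms to obtain a conforming model with the following property. For states $s,t$ of a given layer $\Lambda$, these conditions are equivalent:*

- *Every probe of $\Lambda$ has the same value on $s$ and $t$.*
- *$R(s)=R(t)$, and $s,t$ agree under every action other than the given actions with source $\Lambda$.*

**Proof** Let $e=\{x,y\}$ have level $i\ge1$. By definition, there are a network $\tau$ and a simple path $y_0,\dots,y_m$ in $G_{i-1}$ with $x\in\tau(y_0)$ and $y\in\tau(y_m)$.

Add a layer $\Lambda_e$ in which each $y_j$ holds a bit. If $m\ge1$, its probes are the $m$ parities $s_{y_{j-1}}\oplus s_{y_j}$. If $m=0$, its only probe is $s_{y_0}\oplus0$, on the loop at $y_0$. All these probes have level less than $i$.

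We now implement the probes of every layer $\Lambda$, given or new.

*Level 0.* Number these probes $\psi_1,\psi_2,\dots$. Add a reward term $3^j\psi_j$ for each, reading $\bot$ as 2. The term is zero unless its fluents carry the tag of $\Lambda$. Two states of $\Lambda$ then have equal rewards exactly when these probes have equal values.

*Positive level.* For a probe $\psi=\alpha\oplus\beta$ on $e$, add an action from $\Lambda$ to $\Lambda_e$. Let $\tilde\alpha$ be $\alpha(s_x)$, replaced by a fair coin if it is $\bot$. Define $\tilde\beta$ likewise, with an independent coin. If $m\ge1$, the fluent $y_0$ takes $\tilde\alpha$, the fluent $y_m$ takes $\tilde\beta$, and each interior fluent tosses a fair coin. If $m=0$, the fluent $y_0$ takes $\tilde\alpha\oplus\tilde\beta$. This action conforms to $\tau$.

We claim that two states of $\Lambda$ agree under this action exactly when $\psi$ has the same value on them. We use induction on the level of $e$. By the induction hypothesis, the reward encoding and (1), two states of $\Lambda_e$ are equivalent exactly when all its probes have equal values on them.

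The block of the successor thus corresponds to the binary word formed by these probes. If $\psi(s)\in\{0,1\}$, this word is uniform among the words of parity $\psi(s)$. If $\psi(s)=\bot$, it is uniform among all words. The three distributions are distinct, which proves the claim and hence the stated property.

We added at most one layer per edge or loop, and one action or reward term per probe. Every table reads at most two fluents. The construction is therefore polynomial. ∎

A binary constraint satisfaction problem (CSP) on a graph has a variable at each vertex, a domain of size $d$, and a set of allowed pairs for each edge.

**Theorem 4** *There is an absolute constant $c_0$ with the following property. Fix a structure $G$ and a live component $K$ of $G^*$ with at least two vertices. Any binary CSP on $K$, with loops removed, can be transformed in time $O_G(d^{c_0})$ into a conforming model and two states. The states are inequivalent if and only if the CSP is satisfiable.*

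**Proof** Choose $o\in K$ with a parent $z$ in some network. We apply Lemma 5 to two layers.

In the first layer, $z$ holds a bit $b$, and there are no probes. Call its two states $s^0$ and $s^1$.

In the second layer, each $x\in K$ holds a CSP value $c_x$ and one bit $u_{x,e}$ for every incident edge $e$. For each edge $e=\{x,y\}$ and each allowed pair $(v,v')$ there is a probe. It equals $u_{x,e}\oplus u_{y,e}$ if $c_x=v$ and $c_y=v'$, and equals $\bot$ otherwise.

One action leads from the first layer to the second. Each $x$ draws $c_x$ uniformly. It draws its bits uniformly subject to having even parity, except that the bits of $o$ have parity $b$. By Lemma 5 and (1), $s^0\sim s^1$ exactly when the vector of probe values has the same law for $b=0$ and $b=1$.

Suppose the CSP is unsatisfiable, and condition on the values $(c_x)_x$. They violate some edge $e^*$; let $y$ be one of its endpoints. Flip both bits of every edge on a path from $o$ to $y$, and then flip $u_{y,e^*}$. This changes the parity at $o$ and at no other vertex. It preserves every probe, because all probes on $e^*$ equal $\bot$. It is therefore a bijection between the outcomes for $b=0$ and $b=1$ that preserves the probe vector, and $s^0\sim s^1$.

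Suppose the CSP is satisfiable. With positive probability, every edge has exactly one probe different from $\bot$. In that event these probes sum to the parity of all the bits, which is $b$. The two laws differ.

The layers have $O_G(d)$ values per fluent and $O_G(d^2)$ probes, so Lemma 5 gives the time bound. ∎

We use the following theorem of Marx (2010), in the fixed-graph form stated by Cohen-Addad et al. (2021). Under the Exponential Time Hypothesis there is $\gamma>0$ such that, for every fixed graph of treewidth $w\ge2$, binary CSP on that graph cannot be decided in time $O(d^{\gamma w/\log w})$. Its proof is a reduction from 3-SAT, so it applies to bounded-error algorithms under rETH.

Apply Theorem 4 to a live component of treewidth $w(G)$. Taking $\varepsilon=\gamma/c_0$ and $w_0$ large enough proves part 2 of Theorem 1.

When fluents have memory, the hypothesis can be dropped.

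**Definition** Let $\mathrm{per}(G)$ be the maximum, over networks $\tau$ and components $K$ of $G^*$, of the number of $x\in K$ with $x\in\tau(x)$.

**Theorem 5** *If $\mathrm{per}$ is unbounded on $\mathcal G$, then $\mathrm{EQ}(\mathcal G)$ is not in P. If a member with $\mathrm{per}(G)\ge k$ can be constructed in time polynomial in $k$, then $\mathrm{EQ}(\mathcal G)$ is EXPTIME-complete.*

We reduce from a game on $k$ complete deterministic automata over $\Sigma\times J$, where $\Sigma=\{0,1\}$ and $J=\{0,1\}^2$. Some automaton states are *flagged*. A position $\theta$ lists one state of each automaton, and $\theta\cdot(\sigma,j)$ is the position after all of them read $(\sigma,j)$.

Let $\mathrm{Win}$ be the least set of positions with two properties. It contains every position with a flagged coordinate. It contains $\theta$ whenever some $\sigma$ satisfies $\theta\cdot(\sigma,j)\in\mathrm{Win}$ for all $j$.

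**Lemma 6** *Given $G$ with $\mathrm{per}(G)\ge k$, such a game and a position $\theta$, one can construct in polynomial time a conforming model and two states that are inequivalent exactly when $\theta\in\mathrm{Win}$.*

**Proof** Take fluents $x_1,\dots,x_k$ in one component $K$ that are their own parents under $\tau$. They lie in $\tau(K)$, so they form a clique of $G^*$.

In a *play* layer, $x_i$ holds $\theta_i$, and $x_1$ also holds a bit $b$. For each $i$ there is a probe on $\{x_1,x_i\}$ that equals $b$ if $\theta_i$ is flagged and $\bot$ otherwise.

For each $\sigma$ there is a *split* layer without probes. In it $x_i$ holds $\theta_i$, and $x_1$ also holds bits $(b_j)_{j\in J}$.

Action $\sigma$ moves from the play layer to this split layer. It keeps $\theta$ and draws the $b_j$ uniformly subject to $\bigoplus_jb_j=b$. Action $(\sigma,j)$ moves from the split layer to the play state $(\theta\cdot(\sigma,j),b_j)$. This adapts the OR gadget of Chen, van Breugel and Worrell (2012). Each fluent reads only itself, so Lemma 5 applies.

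We show by induction on the construction of $\mathrm{Win}$ that $(\theta,0)\not\sim(\theta,1)$ for $\theta\in\mathrm{Win}$. If a coordinate is flagged, a probe separates the two states. Otherwise take the witnessing $\sigma$. Split states over $\theta$ that differ in $b_j$ are separated by action $(\sigma,j)$, by the induction hypothesis. So all split states over $\theta$ in this layer are pairwise inequivalent, and action $\sigma$ separates $b=0$ from $b=1$.

For the converse, let $\approx$ be the equivalence relation generated by $\sim$ and the following pairs:

- $(\theta,0)$ and $(\theta,1)$, for $\theta\notin\mathrm{Win}$;
- split states for $\sigma$ over $\theta$ that differ only in $b_j$, where $\theta\cdot(\sigma,j)\notin\mathrm{Win}$.

It suffices to check stability on the generating pairs. Pairs in $\sim$ pass because $\approx$ is coarser than $\sim$. The listed pairs have equal probe values, so by Lemma 5 only the given actions from their layer need checking.

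For a pair of the first kind and any $\sigma$, some $j$ has $\theta\cdot(\sigma,j)\notin\mathrm{Win}$. Flipping $b_j$ matches the two successor distributions through pairs of the second kind. For a pair of the second kind, action $(\sigma,j)$ gives a pair of the first kind, and the other given actions give identical states. Thus $\approx$ is stable, and so it equals $\sim$. ∎

**Proof of Theorem 5** Every language in P is accepted, for some $k$, by an alternating machine with binary branching and a binary work tape of $k\lceil\log\ell\rceil$ cells on inputs of length $\ell$ (Chandra, Kozen and Stockmeyer 1981).

As in (Kozen 1977), divide the tape among $k$ automata. Each stores $\lceil\log\ell\rceil$ cells, the control state and both head positions, and has the input built in. Each has $O(\ell^3)$ states.

The letter $\sigma$ gives the existential choice. The pair $j$ gives the universal choice and a claimed symbol under the work head. Every automaton simulates one step using the claimed symbol. If the claim is false, the automaton holding the scanned cell enters a flagged sink instead. Accepting control states are flagged, and rejecting ones loop.

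A false claim leads into $\mathrm{Win}$ at once. On positions that encode configurations, the definition of $\mathrm{Win}$ is therefore the definition of alternating acceptance.

Fix $G\in\mathcal G$ with $\mathrm{per}(G)\ge k$. Lemma 6 gives a reduction running in time $O(\ell^{c_1})$, where $c_1$ does not depend on the language. An algorithm for $\mathrm{EQ}(\mathcal G)$ with exponent $c\ge1$ would put all of P in time $O(\ell^{c_1c})$. This contradicts the time hierarchy theorem. Adachi, Iwata and Kasai (1984) use this kind of argument for combinatorial games.

For the second claim, use alternating polynomial space, which equals EXPTIME, with one automaton per tape cell. Membership in EXPTIME follows by refining the explicit state space. ∎

For the structures in part 3 of Theorem 1 we have $\mathrm{per}(G)=w(G)+1$ whenever the closure graph is nonempty. This completes the proof of Theorem 1. As a special case, equivalence is EXPTIME-complete on the ring structure of the SysAdmin benchmark (Guestrin et al. 2003), when arbitrary domains, actions and tables are allowed.

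## 7 Discussion and Conclusion

The closure graph accounts for both sides of the problem. Its cliques support features that describe the coarsest partition for all parameter values. Each of its edges can also be used to build a hard instance. Under rETH, the best exponent for a fixed structure of large width $w$ lies between $\Omega(w/\log w)$ and $O(w)$.

The classification has limits. The lower bounds use growing domains and polynomially many actions. For Boolean fluents, Theorem 3 gives polynomial time up to logarithmic width, but we do not claim a converse. Models of large width may still be easy because of context-specific regularities in their tables. Synchronic effects and approximate partitions are not treated.

Our algorithm is also randomized. The dice example shows that the problem includes comparing two products of sparse polynomials with positive coefficients and exponents written in binary. We know no deterministic polynomial-time test for this. A deterministic version of Theorem 3 would make the dichotomy in part 3 of Theorem 1 an unconditional characterization of membership in P.

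## References

Adachi, A., Iwata, S., and Kasai, T. (1984). Some combinatorial game problems require Ω(n^k) time. *Journal of the ACM* **31**: 361-376.

Bäckström, C. and Jonsson, P. (2013). A refined view of causal graphs and component sizes: SP-closed graph classes and beyond. *Journal of Artificial Intelligence Research* **47**: 575-611.

Boutilier, C., Dearden, R., and Goldszmidt, M. (1995). Exploiting structure in policy construction. *Proceedings of IJCAI*: 1104-1111.

Cardelli, L., Perez-Verona, I. C., Tribastone, M., Tschaikowski, M., Vandin, A., and Waizmann, T. (2021). Exact maximal reduction of stochastic reaction networks by species lumping. arXiv:2101.03342.

Chandra, A. K., Kozen, D. C., and Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM* **28**: 114-133.

Chaum, D. (1988). The dining cryptographers problem: unconditional sender and recipient untraceability. *Journal of Cryptology* **1**: 65-75.

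Chen, D., van Breugel, F., and Worrell, J. (2012). On the complexity of computing probabilistic bisimilarity. *Proceedings of FoSSaCS*.

Chen, H. and Giménez, O. (2010). Causal graphs and structurally restricted planning. *Journal of Computer and System Sciences* **76**: 579-592.

Cohen-Addad, V., Colin de Verdière, É., Marx, D., and de Mesmay, A. (2021). Almost tight lower bounds for hard cutting problems in embedded graphs. *Journal of the ACM* **68**(4).

Dean, T. and Givan, R. (1997). Model minimization in Markov decision processes. *Proceedings of AAAI*: 106-111.

Givan, R., Dean, T., and Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* **147**: 163-223.

Goldsmith, J. and Sloan, R. H. (2000). The complexity of model aggregation. *Proceedings of AIPS*: 122-129.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* **54**(1).

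Groote, J. F. and Moller, F. (1992). Verification of parallel systems via decomposition. *Proceedings of CONCUR*.

Guestrin, C., Koller, D., Parr, R., and Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research* **19**: 399-468.

Guo, W. and Leong, T.-Y. (2010). An analytic characterization of model minimization in factored Markov decision processes. *Proceedings of AAAI*.

Hajós, G. (1953). Solution to Problem 41. *Matematikai Lapok* **4**: 40-41.

Koller, D. and Parr, R. (1999). Computing factored value functions for policies in structured MDPs. *Proceedings of IJCAI*.

Kozen, D. (1977). Lower bounds for natural proof systems. *Proceedings of FOCS*: 254-266.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing* **6**: 85-112.

Ovchinnikov, A., Pérez Verona, I., Pogudin, G., and Tribastone, M. (2021). CLUE: exact maximal reduction of kinetic models by constrained lumping of differential equations. *Bioinformatics* **37**.

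Robertson, N. and Seymour, P. D. (1995). Graph minors XIII: the disjoint paths problem. *Journal of Combinatorial Theory, Series B* **63**: 65-110.

Sawa, Z. and Jančar, P. (2009). Hardness of equivalence checking for composed finite-state systems. *Acta Informatica* **46**: 169-191.

Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing* **21**: 216-227.
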